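# The inexact proximal algorithm for continuous generalized monotone variational inequalities on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact proximal algorithm of Papa Quiroz, Mallma Ramirez and Oliveira, with bounded parameters and summable errors, for a continuous single-valued quasimonotone mapping. The proximal distance is a Bregman distance with Hölder kernel on a polyhedron, or a separable distance, such as a φ-divergence, on the orthant. We prove that a bounded sequence of iterates converges to a Minty solution if and only if every zero of the mapping in the convex hull of its cluster points is a Minty solution. In particular, bounded iterates converge to a solution for every continuous pseudomonotone mapping and every continuous quasimonotone mapping without zeros. Solvability, paramonotonicity and Lipschitz continuity are not assumed. We also prove that the iterates exist whenever there is a Minty solution, and show that the original theorems for point-to-set mappings are false as stated.

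## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, open and convex, and let $T:\bar C\to\mathbb R^n$. The variational inequality problem (VIP) asks for $x^*\in\bar C$ with
$$\langle T(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\bar C.\tag{1.1}$$
It includes complementarity problems and the optimality conditions of constrained minimization; see [8]. Interior proximal methods approach it through the iteration
$$T(x^k)+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad x^k\in C,\tag{1.2}$$
where $d$ is a proximal distance [2]. The usual error conditions, due to Eckstein [7], are
$$\sum_k\|e^k\|/\lambda_k<+\infty,\tag{1.3}$$
$$\sum_k|\langle e^k,x^k\rangle|/\lambda_k<+\infty.\tag{1.4}$$

The main difficulty is that the iteration also slows down near boundary points that are not solutions. Second order homogeneous distances avoid this difficulty; see Auslender et al. [3] and Brito et al. [4]. For Bregman distances, Burachik and Iusem [6] and Solodov and Svaiter [16] assumed paramonotonicity. Langenberg treated pseudomonotone mappings under an additional assumption [10], and a class of quasimonotone ones [11]. Burachik and Dutta [5] analyzed entropic methods for monotone mappings without paramonotonicity. Recently, Orabona [12] proved convergence of the optimistic entropic method for convex-concave problems with Lipschitz gradient.

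The broadest statements are those of Papa Quiroz, Mallma Ramirez and Oliveira [13], who allow point-to-set mappings and assume that the iterates and a solution exist. Their Theorem 4.4 asserts convergence to a solution in the pseudomonotone case. Their Theorem 4.10 concerns quasimonotone mappings having a solution with a nonzero value of $T$. It asserts that all cluster points are solutions, and that the sequence converges if one of them is a solution of that kind.

The proof that cluster points are solutions has a gap. From the nonconvergence of a subsequence $\{H(x,x^l)\}_{l\in L}$, where $H$ is the induced distance, it infers that $H(x,x^l)\ge H(x,x^{l-1})$ for infinitely many $l\in L$. This does not follow, even for single-valued $T$, because $l-1$ need not belong to $L$. Example 4.1 shows that both theorems are false in their stated generality.

Our results therefore do not contain those statements. We restrict attention to continuous single-valued mappings, and in the main theorem to the two families of distances in Definition 2.8. With $\{\lambda_k\}$ bounded and (1.3), our contributions are as follows.

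- For quasimonotone $T$, we give a necessary and sufficient condition for a bounded sequence of iterates to converge to a Minty solution (Theorem 4.5). No solution is assumed to exist, and no cluster point is assumed to be one.
- The condition holds automatically if $T$ is pseudomonotone or has no zeros (Corollary 4.8). To our knowledge, this is the first valid convergence proof for all continuous pseudomonotone mappings, even for the entropy.
- The existence of the iterates, a hypothesis and an open question in [13], follows from the existence of a Minty solution (Proposition 3.1).

The closest argument is that of [12], from which we take the idea of bounding a residual near a cluster point by coordinates whose sum along the iteration is small. The bound there, Lemma 9, needs Lipschitz continuity. For the pseudomonotone mapping $T(x)=(\sqrt{x_2},-1)$ on $\mathbb R^2_+$ and $w=(1,0)$, it would read $\langle T(x),x-w\rangle\ge-Lx_2$ near $w$, which is false. We instead construct a point opposite to a cluster point across the solution set, and use it to show that the iterates cannot keep returning to that cluster point.

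Section 2 contains the geometric tools and the definitions of the distances. Section 3 states the method and proves that it is well defined. Section 4 proves convergence, and Section 5 lists open questions.

## 2. Basic results

Unless otherwise stated, $T:\bar C\to\mathbb R^n$ is continuous and quasimonotone. We write conv, aff and ri for the convex hull, affine hull and relative interior, and $s^+=\max\{s,0\}$. To each $x\in\bar C$ we associate the affine function
$$G_x(c)=\langle T(x),c-x\rangle .$$
Quasimonotonicity means that $G_x(y)>0$ implies $G_y(x)\le0$. Pseudomonotonicity means that $G_x(y)\ge0$ implies $G_y(x)\le0$.

**Definition 2.1.** The sets of solutions and of Minty solutions are
$$SOL=\{z\in\bar C:G_z\ge0\text{ on }\bar C\},\qquad M=\{z\in\bar C:G_x(z)\le0\ \ \forall x\in\bar C\}.$$
A point $a\in\bar C$ is *regular* if $a\in M$ or $G_a(c)>0$ for some $c\in\bar C$.

The set $M$ is convex, and $M\subset SOL$ by continuity. When $M\ne\emptyset$, we denote by $F$ the smallest face of $\bar C$ containing $M$. Then $M\cap\operatorname{ri}F\neq\emptyset$; see [15, Theorem 18.2]. The first two parts of the next lemma are standard; compare [13, Lemma 4.6].

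**Lemma 2.2.**

a) *If $a$ is regular, $x\in\bar C$ and $G_a(x)\ge0$, then $G_x(a)\le0$.*

b) *If $z\in SOL$ and $T(z)\ne0$, then $z\in M$.*

c) *Let $a_1,\dots,a_q$ be regular, $w\in\operatorname{conv}\{a_l\}$ and $c\in\bar C$. If $G_{a_l}(w)\ge0$ and $G_{a_l}(c)\ge0$ for all $l$, then $G_w(c)\ge0$.*

*Proof.* a) This is clear if $a\in M$. Otherwise take $c$ with $G_a(c)>0$, apply quasimonotonicity to $a$ and $x+\varepsilon(c-x)$, and let $\varepsilon\downarrow0$.

b) The function $G_z$ is positive on $C$, so $z$ is regular and a) applies.

c) Let $x=w+\varepsilon(c-w)$. By a), $G_x(a_l)\le0$ for all $l$. Hence $G_x(w)\le0$, that is, $\langle T(x),c-w\rangle\ge0$. Let $\varepsilon\downarrow0$. ∎

### 2.1. Covering families

In this subsection $K\subset\bar C$ is a nonempty compact convex set such that

**(Z)** every zero of $T$ in $K$ belongs to $M$.

Let $P$ be the intersection of $\bar C$ with a closed cube containing $K$ in its interior. A point $z\in K$ with $G_z\ge0$ on $P$ is a solution. Thus (Z) and Lemma 2.2 b) give
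$$z\in K,\quad G_z\ge0\text{ on }P\quad\Longrightarrow\quad z\in M.\tag{2.1}$$

**Definition 2.3.** A set $X\subset\bar C$ *covers* $Q\subset\bar C$ if for each $c\in Q$ there is $a\in X$ with $G_a(c)\ge0$. A nonempty finite family of distinct regular points $a_l$ is *balanced on $Q$* if $\sum_l\beta_lG_{a_l}\ge0$ on $Q$ for some numbers $\beta_l>0$.

Part b) below is a form of an observation of Aussel and Hadjisavvas [1].

**Lemma 2.4.** *Let $Q\subset\bar C$ be compact and convex with nonempty interior, and let $X\subset K\cap Q$ be nonempty and compact.*

a) *If $X$ covers $Q$, then $X$ contains a family balanced on $Q$.*

b) *There is $y\in\operatorname{conv}X$ with $G_a(y)\le0$ for all $a\in X$.*

c) *If $X$ covers $Q$, there is $y\in\operatorname{conv}X$ with $G_y\ge0$ on $Q$.*

*Proof.* a) The set $\operatorname{conv}\{G_a:a\in X\}$ is compact in the space of affine functions. By the minimax theorem, it contains a function $\sum_l\beta_lG_{a_l}$, with $\beta_l>0$, that is nonnegative on $Q$. If $a_l$ is not regular, then $G_{a_l}\le0$ on $Q$, and $T(a_l)\neq0$ by (Z), so $G_{a_l}<0$ on the interior of $Q$. Hence some $a_l$ is regular, and deleting the nonregular points preserves the inequality.

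b) For $0<\varepsilon<1$, the set $X_\varepsilon=(1-\varepsilon)\operatorname{conv}X+\varepsilon Q$ is compact and convex, has nonempty interior, and satisfies $X\subset X_\varepsilon\subset Q$. By the Hartman–Stampacchia theorem there is $y_\varepsilon\in X_\varepsilon$ with $G_{y_\varepsilon}\ge0$ on $X_\varepsilon$. Along some sequence $\varepsilon\downarrow0$ we have $y_\varepsilon\to y\in\operatorname{conv}X$.

If $T(y)=0$, then $y\in M$ and we are done. Otherwise $T(y_\varepsilon)\ne0$ eventually, so $y_\varepsilon$ is regular. Lemma 2.2 a) gives
$$G_a(y_\varepsilon)\le0,\qquad\forall a\in X,\tag{2.2}$$
and we pass to the limit.

c) By a) we may assume that $X$ is a balanced family. Take $y_\varepsilon$ and $y$ as in b). The case $T(y)=0$ is trivial. Otherwise (2.2) and balance give $G_a(y_\varepsilon)=0$, and hence $G_{y_\varepsilon}(a)\le0$, for $a\in X$. For every $c\in Q$,
$$0\le G_{y_\varepsilon}((1-\varepsilon)a+\varepsilon c)\le\varepsilon G_{y_\varepsilon}(c).$$
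Divide by $\varepsilon$ and pass to the limit. ∎

The next proposition constructs the opposite point mentioned in the introduction.

**Proposition 2.5.** *Let $\bar C$ be a polyhedron and $M\ne\emptyset$. Let $w_0,\dots,w_p\in K\setminus\operatorname{aff}M$ be balanced on $P$, with $G_{w_i}=0$ on $F$ for all $i$. Put*
$$W=\operatorname{conv}\{w_i\},\qquad A=\operatorname{aff}M\cap\operatorname{aff}W,\qquad P^-=\{c\in P:G_{w_0}(c)\le0\}.$$

a) *We have $A\neq\emptyset$, $p\geq1$ and $W\subset F$.*

b) *If $p=1$ or $\dim A\le\dim W-2$, there is a regular point $v\in W$ such that $G_v\ge0$ on $P^-$ and the open segment $(v,w_0)$ meets $M$.*

*Proof.* Write $G_i=G_{w_i}$ and define
$$E=\{c\in P:G_i(c)=0\ \ \forall i\},\qquad Q_i=\{c\in P:G_i(c)\ge G_l(c)\ \ \forall l\}.$$
The polytopes $Q_i$ have union $P$. By balance, $G_i>0$ on $Q_i\setminus E$.

a) By Lemma 2.4 c) and (2.1), $W$ meets $M$. Hence $A\ne\emptyset$ and $p\ge1$.

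Suppose that $J=\{j:w_j\notin F\}$ is nonempty. Lemma 2.4 b) gives $y\in\operatorname{conv}\{w_j:j\in J\}$ with $G_j(y)\le0$ for $j\in J$. For $i\notin J$ we have $w_i\in E$, so Lemma 2.2 a) gives $G_i(w_j)\le0$ for all $j$. Thus $G_i(y)\le0$ too, and balance implies $y\in E$.

For $i\notin J$ put $w_i'=(1-s)w_i+sy\in E\cap W$. Lemma 2.2 c), applied to $w_0,\dots,w_p$, gives $G_{w_i'}\ge0$ on $E$. For small $s>0$, continuity gives $G_{w_i'}>0$ at the vertices of $Q_i$ outside $E$. Therefore $G_{w_i'}\ge0$ on $Q_i$.

The points $w_i'$ ($i\notin J$) and $w_j$ ($j\in J$) thus cover $P$. By Lemma 2.4 c) and (2.1), their convex hull meets $M\subset F$. This is impossible, since $F$ is a face and none of these points belongs to it.

b) If $p=1$, take $v=w_1$. Assume from now on that $\dim A\le\dim W-2$.

For $w\in W$, Lemma 2.2 c) gives $G_w\ge0$ on $F$. Since $G_w\le0$ on $M\cap\operatorname{ri}F$, we obtain $G_w=0$ on $F$, and in particular on $W$. So Lemma 2.2 c) takes the following form:

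$(*)$ For each $c\in\bar C$, the inequality $G_w(c)\ge0$ passes from regular points $w\in W$ to their convex combinations.

*Step 1.* The set $N=\operatorname{ri}W\setminus A$ is dense in $W$ and, by (2.1), contains no solution. For $c\in P$ let
$$U_c=\{w\in N:G_w(c)>0\}.$$
This set is open in $\operatorname{aff}W$, and it is nonempty if $c\notin E$.

Let $w\in N\cap\operatorname{conv}U_c$. For every $y\in\bar C$, $(*)$ gives $G_w(c+\varepsilon(y-c))\ge0$ for all small $\varepsilon\ge0$. If $G_w(c)=0$, this would make $w$ a solution. Hence $w\in U_c$, and so $U_c=(\operatorname{conv}U_c)\setminus A$.

Consequently, any finite intersection of sets $U_c$ is an open convex subset of $\operatorname{aff}W$ with an affine subspace of codimension at least two removed. It is therefore connected.

*Step 2.* We claim that $\bigcap_{c\in X}U_c\ne\emptyset$ for every nonempty finite $X\subset P$ with $E\cap\operatorname{conv}X=\emptyset$. We use induction on the size of $X$, as in Komiya's proof of Sion's minimax theorem [9]. The case of one point was noted in Step 1.

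Write $X$ as a disjoint union $\{c_1,c_2\}\cup X'$. For $c\in[c_1,c_2]$, the set $V_c=U_c\cap\bigcap_{c'\in X'}U_{c'}$ is nonempty by induction. It is connected and contained in $V_{c_1}\cup V_{c_2}$. If these two open sets were disjoint, each $V_c$ would lie in exactly one of them. The sets $\{c:V_c\cap V_{c_j}\ne\emptyset\}$, $j=1,2$, would then partition $[c_1,c_2]$ into two nonempty relatively open sets. This proves the claim.

*Step 3.* Let $Y$ be the set of vertices of $P$ at which $G_0<0$. It is nonempty by (2.1), so $P^-$ has nonempty interior. Also $W\subset P^-$.

Let $X_i$ consist of $Y$ and the vertices of $Q_i\cap P^-$ outside $E$. For small $\varepsilon>0$, the function $\varepsilon G_i-G_0$ is positive on $X_i$ and vanishes on $E$. Step 2 therefore gives $r_i\in W$ with $G_{r_i}>0$ on $X_i$. By $(*)$, $G_{r_i}\ge0$ on $E$, so $G_{r_i}\ge0$ on $Q_i\cap P^-$.

The points $r_i$ thus cover $P^-$. Lemma 2.4 c) gives $v\in\operatorname{conv}\{r_i\}$ with $G_v\ge0$ on $P^-$.

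*Step 4.* Suppose that $v\in M$. The point $v_s=(1-s)v+sw_0$ is a convex combination of the points $(1-s)r_i+sw_0$, whose affine functions are positive on $Y$ for small $s>0$. By $(*)$, $G_{v_s}\ge0$ on $Y$. At the other vertices of $P$, both $G_v$ and $G_0$ are nonnegative, and so is $G_{v_s}$, again by $(*)$. Hence $v_s\in M$ by (2.1), which contradicts $w_0\notin\operatorname{aff}M$.

Thus $v\notin M$. By (Z), $T(v)\ne0$, so $G_v>0$ on the interior of $P^-$ and $v$ is regular. Finally, $\{v,w_0\}$ covers $P$. By Lemma 2.4 c) and (2.1), $[v,w_0]$ contains a point of $M$, and this point is not an endpoint. ∎

The following estimate takes the place of Lipschitz continuity.

**Lemma 2.6.** *Let $w,v,c\in P$ satisfy $G_w(c)<0$ and $G_w(v)=0$. Suppose that $v$ is regular and that $G_v\ge0$ on $\{y\in P:G_w(y)\le0\}$. Then there are $r,L>0$ such that*
$$G_x(v)\le L\,G_w(x)^+\qquad\text{for all }x\in P\text{ with }\|x-w\|\le r.$$

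*Proof.* Put $\delta=-G_w(c)$ and $y=(1-s-\sigma)x+sv+\sigma c$. By continuity we can fix $s\in(0,1/2)$ and $r>0$ such that $G_w(x)<\delta s$ and $G_y(c)<0$ whenever $x\in P$, $\|x-w\|\le r$ and $0\le\sigma\le s$.

Take $G_w(x)^+/\delta<\sigma\le s$. Then $G_w(y)<0$, so $G_v(y)\ge0$ and hence $G_y(v)\le0$. The identity
$$0=G_y(y)=(1-s-\sigma)G_y(x)+sG_y(v)+\sigma G_y(c)$$
gives $G_y(x)>0$. By quasimonotonicity, $G_x(y)\le0$, that is, $sG_x(v)\le-\sigma G_x(c)$. Since $G_x(c)$ is bounded for $x\in P$, the result follows as $\sigma\downarrow G_w(x)^+/\delta$. ∎

### 2.2. Proximal distances

We use the definitions of [2], with the labels of [13].

**Definition 2.7.** A *proximal distance* is a nonnegative function $d$ such that, for each $y\in C$:

- $d(\cdot,y)$ is proper, lower semicontinuous, convex and coercive, and $d(y,y)=0$;
- $d(\cdot,y)$ is strictly convex and continuously differentiable on $C$;
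- its domain lies in $\bar C$, and the domain of its subdifferential is $C$.

We write $(d,H)\in\mathcal F(\bar C)$ if $H:\bar C\times C\to\mathbb R_+$ satisfies $H(a,a)=0$ and

**(Iii)** $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)$ for $a,b\in C$ and $c\in\bar C$;

**(Iiv)** $H(c,\cdot)$ has bounded sublevel sets for each $c\in\bar C$.

We write $(d,H)\in\mathcal F_+(\bar C)$ if, in addition, for $y\in\bar C$ and bounded $\{y^k\}\subset C$,

**(Ivi)** $H(y,y^k)\to0$ implies $y^k\to y$;

**(Ivii)** $y^k\to y$ implies $H(y,y^k)\to0$.

Two optional conditions are also used in [13]:

**(Iviii)** $H$ is continuous on $C\times C$, and $H(z,y^k)\to+\infty$ whenever $y^k\to y$ and $y,z$ are distinct boundary points;

**(Iix)** for each $z\in\bar C$ there are $\alpha,\beta>0$ with $H(z,x)+\beta\ge\alpha\|z-x\|$ for all $x\in C$.

A *kernel* on $\bar C$ is a function $h$ that is continuous and strictly convex on $\bar C$ and continuously differentiable on $C$. Its Bregman distance is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. Since $D_h(x,y)\ge h(x)+h(y)-2h(\frac{x+y}2)$, bounded sequences satisfy (see also [16])
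$$D_h(a^k,b^k)\to0\quad\Longrightarrow\quad a^k-b^k\to0.\tag{2.3}$$

**Definition 2.8.** A pair $(d,H)\in\mathcal F_+(\bar C)$ is of type

**(D1)** if $\bar C$ is a polyhedron and $d=H=D_h$, where the kernel $h$ is Hölder continuous on each bounded subset of $\bar C$;

**(D2)** if $C=\mathbb R^n_{++}$, $d(x,y)=\sum_id_i(x_i,y_i)$ and $H(x,y)=\sum_iD_{h_i}(x_i,y_i)$, where each $h_i$ is a kernel on $\mathbb R_+$ and $(d_i,D_{h_i})\in\mathcal F_+(\mathbb R_+)$.

**Remark 2.9.** Type (D1) requires no separability. On $\bar C=\{x:\langle a_j,x\rangle\le b_j\ \forall j\}$ it includes
$$h(x)=\tfrac12\|x\|^2+\sum_j\psi(b_j-\langle a_j,x\rangle),$$
with $\psi(s)=s\log s$ or $\psi(s)=-s^\gamma$, $0<\gamma<1$. Polyhedrality is natural here: for compact $\bar C$ and an essentially smooth kernel, (Ivii) holds only if $\bar C$ is a polytope [14, Theorem 1].

Type (D2) includes the logarithmic-quadratic distance. It also includes the φ-divergences $\sum_iy_i\varphi(x_i/y_i)$ with $1-1/s\le\varphi'(s)\le\log s$, for which $h_i(s)=s\log s$; see [2, Section 3].

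## 3. Inexact proximal method

The iteration is that of [13]. We omit the stopping test and consider infinite sequences.

**Inexact algorithm**

**Initialization:** Choose $x^0\in C$ and positive parameters $\{\lambda_k\}$.

**Main steps:** For $k=1,2,\dots$, find $x^k\in C$ and $e^k$ satisfying (1.2).

Our assumptions are:

**(A1)** $T:\bar C\to\mathbb R^n$ is continuous and quasimonotone.

**(A2)** $\lambda_k\le\bar\lambda$ for some $\bar\lambda>0$, and (1.3) holds.

The main step can be carried out, even exactly, whenever $M\ne\emptyset$. We prove this for point-to-set mappings and arbitrary $C$. Existence results for particular distances appear in [4, 10].

**Proposition 3.1.** *Let $(d,H)\in\mathcal F(\bar C)$. Let $T:\bar C\rightrightarrows\mathbb R^n$ be locally bounded, with closed graph and nonempty convex values. Suppose that some $z\in\bar C$ satisfies $\langle u,x-z\rangle\ge0$ for all $x\in\bar C$ and $u\in T(x)$. Then for every $y\in C$ and $\lambda>0$ there is $x\in C$ with $0\in T(x)+\lambda\nabla_1d(x,y)$.*

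*Proof.* Let $B$ be a closed ball centered at $z$ whose interior contains $\{x\in C:H(z,x)\le H(z,y)\}$. For $u\in\mathbb R^n$, let $S(u)$ minimize $\langle u,\cdot\rangle+\lambda d(\cdot,y)$ over $B$. Since $y$ is interior to $B$, the subdifferential sum rule shows that every minimizer lies in $C$. The minimizer is therefore unique. The map $S$ has closed graph and bounded range, so it is continuous.

Kakutani's theorem, applied to $u\mapsto T(S(u))$, gives $u\in T(x)$ with $x=S(u)$. Thus
$$u+\lambda\nabla_1d(x,y)+\mu(x-z)=0,$$
where $\mu\ge0$, and $\mu=0$ if $x$ is interior to $B$. By (Iii),
$$0\le\langle u+\mu(x-z),x-z\rangle\le\lambda\,[H(z,y)-H(z,x)].$$
Hence $x$ is interior to $B$ and $\mu=0$. ∎

## 4. Convergence results

We first show that the hypotheses of [13] are insufficient.

**Example 4.1.** Take $C=\mathbb R^4_{++}$, the Kullback–Leibler distance, $\lambda_k=1/\log2$ and $e^k=0$. The iteration becomes $x_i^k=2^{-u_i^k}x_i^{k-1}$ with $u^k\in T(x^k)$. Let
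$$a=(-1,3,1,0),\qquad b=(3,-1,1,0),\qquad x^0=(1,1,16,1),$$
and use $u^k=a$ for odd $k$ and $u^k=b$ for even $k$. Every two steps divide the first three coordinates by $4$, so $x^k\to(0,0,0,1)$.

The sequences $\langle a,x^k\rangle=18,\frac{51}8,\frac92,\dots$ and $\langle b,x^k\rangle=18,\frac{111}8,\frac92,\dots$ decrease strictly to zero. Choose an increasing homeomorphism $\psi$ of $\mathbb R$ with $\psi(\langle b,x^k\rangle)=\langle a,x^k\rangle$ for all $k$, and put
$$f(x)=\max\{\langle a,x\rangle,\psi(\langle b,x\rangle)\}.$$
For $x\in\bar C$, let $T(x)$ contain $a$ if the first term attains the maximum, and $b$ if the second does. At the origin both do, and there we also add $(a+b)/2=(1,1,1,0)$.

This mapping is bounded, has closed graph, and satisfies $u^k\in T(x^k)$. For $u\in T(x)$, the inequality $\langle u,y-x\rangle\ge0$ implies $f(y)\ge f(x)$, and the same holds with strict inequalities. Hence $T$ is pseudomonotone.

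A solution requires a nonnegative vector in $T(x)$, so the origin is the only solution, and its vector is nonzero. All hypotheses of Theorems 4.4 and 4.10 a) of [13] hold, but the limit of $\{x^k\}$ is not a solution. Note that the values of this mapping are not all convex.

### 4.1. Quasimonotone case

For $c\in\bar C$ put $t_k=1/\lambda_k$ and
$$\ell_k(c)=-t_kG_{x^k}(c),\qquad\eta_k(c)=t_k\langle e^k,c-x^k\rangle,$$
$$R_k(c)=H(c,x^{k-1})-H(c,x^k)-\langle c-x^k,\nabla_1d(x^k,x^{k-1})\rangle .$$
We regard $\ell_k$ as an affine function on $\mathbb R^n$. By (Iii), $R_k(c)\ge0$, and (1.2) gives
$$H(c,x^{k-1})-H(c,x^k)=\ell_k(c)+R_k(c)+\eta_k(c).\tag{4.1}$$
If $d=H=D_h$, the three-point identity gives $R_k(c)=D_h(x^k,x^{k-1})$ for every $c$.

Let $\operatorname{Acc}(x^k)$ be the set of cluster points. In Propositions 4.2–4.4 we assume that (A1) and (A2) hold, that $(d,H)\in\mathcal F(\bar C)$, that $\{x^k\}$ is bounded, and that
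$$K=\operatorname{conv}\operatorname{Acc}(x^k)$$
satisfies (Z). We take the cube defining $P$ large enough to contain all the iterates. By (1.3), $\sum_k|\eta_k(c)|<\infty$ for every $c$.

**Proposition 4.2.**

a) *$\operatorname{Acc}(x^k)$ contains a family balanced on $P$, and $K\cap M\ne\emptyset$.*

b) *For $c\in\operatorname{aff}M$ we have $\sum_k|\ell_k(c)|<\infty$. If also $c\in\bar C$, then $\{H(c,x^k)\}$ converges.*

c) *For $c\in F$, the partial sums of $\sum_k\ell_k(c)$ and the sequence $\{H(c,x^k)\}$ are bounded, and $\sum_kR_k(c)<\infty$.*

*Proof.* By (4.1), the partial sums of $\sum_k\ell_k(c)$ are bounded above for every $c\in\bar C$.

a) Since $t_k\ge1/\bar\lambda$, it follows that $\limsup_kG_{x^k}(c)\ge0$. Thus $\operatorname{Acc}(x^k)$ covers $P$. Apply Lemma 2.4 and (2.1).

b) For $c\in M$ the terms $\ell_k(c)$ are nonnegative, hence summable. Absolute summability passes to affine combinations. By (4.1), $H(c,x^k)$ is then nonincreasing up to summable errors, so it converges.

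c) Write a point $z\in M\cap\operatorname{ri}F$ as $\mu c+(1-\mu)c'$, with $c'\in F$ and $0<\mu<1$. The partial sums for $c$ and $c'$ are bounded above, and those for $z$ are bounded. Hence those for $c$ are bounded. The other assertions follow by summing (4.1). ∎

**Proposition 4.3.**

a) *If $d=H=D_h$ for a kernel $h$, then $x^k-x^{k-1}\to0$.*

b) *If $(d,H)$ is of type (D2), then $H(c,x^k)-H(c,x^{k-1})\to0$ for each $c\in F$.*

*In both cases, $G_w=0$ on $F$ for every $w\in\operatorname{Acc}(x^k)$.*

*Proof.* a) The first assertion follows from Proposition 4.2 c) and (2.3). Consequently, every neighborhood of a cluster point $w$ contains arbitrarily long runs of consecutive iterates. If $G_w(c)\ne0$ for some $c\in F$, there are arbitrarily long runs on which $\ell_k(c)$ has constant sign and absolute value at least $|G_w(c)|/(2\bar\lambda)$. This contradicts Proposition 4.2 c).

b) Here $F=\{x\ge0:x_i=0\text{ for }i\notin I\}$ for some index set $I$. Moreover, $R_k(c)=\sum_iR_{k,i}(c_i)$, where each $R_{k,i}$ is affine and nonnegative on $\mathbb R_+$.

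Let $i\in I$. By Proposition 4.2 c), $R_{k,i}\to0$ pointwise, hence uniformly on bounded sets. Thus $D_{h_i}(x_i^k,x_i^{k-1})=R_{k,i}(x_i^k)\to0$, and $x_i^k-x_i^{k-1}\to0$ by (2.3). The same proposition shows that
$$h_i'(x_i^k)=D_{h_i}(0,x_i^k)-D_{h_i}(1,x_i^k)+h_i(1)-h_i(0)$$
is bounded. On the interval $\operatorname{conv}\{x_i^k:k\ge0\}$, the function $h_i'$ is therefore bounded, monotone and continuous, hence uniformly continuous. It follows that $h_i'(x_i^k)-h_i'(x_i^{k-1})\to0$.

For $c\in F$ and $z\in M$, the difference $H(c,x^k)-H(z,x^k)$ equals a constant minus $\sum_{i\in I}h_i'(x_i^k)(c_i-z_i)$. Since $H(z,x^k)$ converges, b) follows. Now (4.1) gives $\ell_k(c)\to0$, so $G_{x^k}(c)=-\lambda_k\ell_k(c)\to0$. ∎

Next we show that the right side of the estimate in Lemma 2.6 has negligible sum while the iterates return to a cluster point.

**Proposition 4.4.** *Let $(d,H)$ be of type (D1) or (D2), and suppose that $\{x^k\}$ does not converge. Let $w\in\operatorname{Acc}(x^k)\cap F$ and $r>0$. Then there are indices $j_\nu<N_\nu$, with $j_\nu\to\infty$, such that $\|x^k-w\|\le r$ for $j_\nu<k\le N_\nu$ and*
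$$x^{N_\nu}\to w,\qquad\liminf_\nu\|x^{j_\nu}-w\|>0,\qquad\sum_{j_\nu<k\le N_\nu}t_kG_w(x^k)^+\to0.$$

*Proof.* We first find $r_0>0$ and numbers $\theta_q\to0$ with the following property. If $m$ is large, $N>m+q$, and $\|x^k-w\|\le r_0$ for $m<k\le N$, then
$$\sum_{j<k\le N}t_kG_w(x^k)^+\le\theta_q\quad\text{for some }j\in(m,m+q].\tag{4.2}$$
The constants $L_1,\dots,L_4$ below do not depend on $k,m,q,N$.

*Type (D1).* Write $x^k=\sum_c\alpha_c^kc$ as a convex combination of the vertices of $P$. Then $G_w(x^k)^+\le\sum_c\alpha_c^kG_w(c)^+$. Choose $r_0,\delta>0$ such that $G_x(c)\ge\delta$ whenever $\|x-w\|\le r_0$ and $c$ is a vertex with $G_w(c)>0$.

Fix such a vertex and put $\tau_k=\sum_{m<i\le k}t_i$. Since $R_k(c)$ does not depend on $c$, it is summable. Hence (4.1) gives
$$H(c,x^k)\ge\delta\tau_k-L_1,\qquad m<k\le N.$$
If $\alpha=\alpha_c^k>0$, write $x^k=(1-\alpha)y+\alpha c$ with $y\in P$. Let $\gamma\in(0,1)$ be a Hölder exponent of $h$ on $P$. Then
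$$\alpha H(c,x^k)\le\alpha H(c,x^k)+(1-\alpha)H(y,x^k)=\alpha[h(c)-h(y)]+h(y)-h(x^k)\le L_2\alpha^\gamma .$$
The two bounds give $\delta\tau_k\le(L_1+L_2)\alpha^{\gamma-1}$, so $\alpha_c^k\le L_3\tau_k^{-1/(1-\gamma)}$. Therefore
$$\sum_{m+q<k\le N}t_k\alpha_c^k\le L_3\int_{q/\bar\lambda}^\infty s^{-1/(1-\gamma)}\,ds.$$
This proves (4.2) with $j=m+q$.

*Type (D2).* Let $I$ be as in the proof of Proposition 4.3. By that proposition, $T_i(w)=0$ for $i\in I$, while $w_i=0$ for $i\notin I$. Put
$$J=\{i:T_i(w)>0\},\qquad s_k=\sum_{i\in J}x_i^k,\qquad\Phi_k=\sum_{i\in J}D_{h_i}(0,x_i^k).$$
Then $G_w(x^k)^+\le\|T(w)\|s_k$, and $\Phi_k\le H(w,x^k)$ is bounded.

By (A2), $e^k\to0$. We can thus choose $r_0,\delta>0$ such that $T_i(x^k)-e_i^k\ge\delta$ for $i\in J$ whenever $k$ is large and $\|x^k-w\|\le r_0$. Applying (Iii) with $c=0$ in these coordinates gives
$$\delta t_ks_k\le\Phi_{k-1}-\Phi_k,\qquad m<k\le N.$$
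Hence $s_j\le L_4/q$ for some $j\in(m,m+q]$, and $\sum_{j<k\le N}t_ks_k\le\Phi_j/\delta$. Since $D_{h_i}(0,s)\to0$ as $s\downarrow0$, (4.2) follows.

*Choice of the indices.* Put $\rho_k=\|x^k-w\|$ for type (D1), and $\rho_k=H(w,x^k)$ for type (D2). By Proposition 4.3, $\rho_k-\rho_{k-1}\to0$. Along any subsequence, $\rho_k\to0$ if and only if $x^k\to w$. We may therefore fix $0<\rho<\limsup_k\rho_k$ so small that $\rho_k\le\rho$ implies $\|x^k-w\|\le\min\{r,r_0\}$.

Take $N_\nu\to\infty$ with $x^{N_\nu}\to w$ and $\rho_{N_\nu}<\rho/2$. Let $m_\nu$ be the last index before $N_\nu$ with $\rho_{m_\nu}>\rho$. It exists for large $\nu$, and $m_\nu\to\infty$. After passing to a subsequence, we have $\rho_k\ge\rho/2$ for $m_\nu\le k\le m_\nu+\nu$. In particular, $N_\nu>m_\nu+\nu$. Now (4.2) with $q=\nu$ provides $j_\nu$. ∎

We can now prove the main result.

**Theorem 4.5.** *Assume (A1) and (A2), and let $(d,H)$ be of type (D1) or (D2). A bounded sequence $\{x^k\}$ generated by the algorithm converges to a point of $M\subset SOL$ if and only if every zero of $T$ in $\operatorname{conv}\operatorname{Acc}(x^k)$ belongs to $M$.*

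*Proof.* Necessity is clear. Assume the condition, which is (Z). If the sequence converges, its limit lies in $M$ by Proposition 4.2 a). Suppose that it does not converge.

*Step 1.* No cluster point $w$ belongs to $\operatorname{aff}M$. Otherwise $H(w,x^k)$ would converge by Proposition 4.2 b). Its limit would be zero by (Ivii), and (Ivi) would give $x^k\to w$.

Take cluster points $w_0,\dots,w_p$ balanced on $P$. By Proposition 4.3, they satisfy the hypotheses of Proposition 2.5. In its notation, $W\subset F$, and $A$ is a nonempty affine subspace of $\operatorname{aff}W$ containing no $w_i$.

*Step 2.* We show that $p=1$ or $\dim A\le\dim W-2$. Otherwise $A$ is a hyperplane of $\operatorname{aff}W$, and two distinct members $w,w'$ of the family lie on the same side of it. Then $w'-a'=\mu(w-a)$ for some $a,a'\in A$ and $\mu>0$. Hence
$$\ell_k(w')-\mu\ell_k(w)=\ell_k(a')-\mu\ell_k(a)$$
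is absolutely summable. By (4.1) and Proposition 4.2 c), the sequence $H(w',x^k)-\mu H(w,x^k)$ converges.

Taking a subsequence of iterates tending to $w'$ shows that the limit is at most zero. Along a subsequence tending to $w$, we therefore have $H(w',x^k)\to0$. By (Ivi), $w=w'$, a contradiction.

*Step 3.* Put $w=w_0$. Proposition 2.5 b) gives $v\in W$ and $\alpha\in(0,1)$ with $z=(1-\alpha)v+\alpha w\in M$. We have $G_w(v)=0$ because $v\in F$, and $G_w$ is negative somewhere on $P$ by (2.1). So Lemma 2.6 applies. Whenever $\|x^k-w\|\le r$, it gives
$$\alpha\ell_k(w)=\ell_k(z)+(1-\alpha)t_kG_{x^k}(v)\le\ell_k(z)+Lt_kG_w(x^k)^+.$$
Sum (4.1) over the intervals of Proposition 4.4:
$$H(w,x^{j_\nu})\le H(w,x^{N_\nu})+\sum_{k>j_\nu}\Big[\frac{\ell_k(z)}\alpha+R_k(w)+|\eta_k(w)|\Big]+\frac L\alpha\sum_{j_\nu<k\le N_\nu}t_kG_w(x^k)^+ .$$
The three terms on the right tend to zero, by (Ivii), Proposition 4.2 and Proposition 4.4, respectively. Thus $x^{j_\nu}\to w$ by (Ivi), which contradicts Proposition 4.4. ∎

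For completeness we treat two other settings considered in [13]. They need only standard arguments, and $\bar C$ need not be polyhedral.

**Theorem 4.6.** *Assume (A1) and (A2), and let $(d,H)\in\mathcal F(\bar C)$. The conclusion of Theorem 4.5 also holds in each of these cases:*

i) *$d=H=D_h$ for a kernel $h$, and (Iviii) holds;*

ii) *$H(x,y)$ is a positive definite quadratic form in $x-y$, and (Iii) remains true after subtracting $\gamma H(b,a)$ from its right side, for some $\gamma>0$.*

*Proof.* Assume (Z). In both cases $x^k-x^{k-1}\to0$, by Proposition 4.2 c) and (2.3).

Suppose that each $H(c,\cdot)$ is bounded near some cluster point $w$. If $G_w(c)<0$, summing (4.1) over long runs of iterates near $w$ gives a contradiction. Hence $w\in M$ by (2.1), and $H(w,x^k)$ converges. This applies to every cluster point in case ii), and to every interior cluster point in case i). In these situations the limit is zero by continuity, so $x^k\to w$.

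It remains to consider case i) when all cluster points are on the boundary. Then $M$ contains a boundary point $z$. Indeed, $M\neq\emptyset$, and if $M$ meets $C$, then $F=\bar C$, so every cluster point belongs to $M$ by Proposition 4.3 and (Z). Since $H(z,x^k)$ is bounded, (Iviii) gives $\operatorname{Acc}(x^k)=\{z\}$. ∎

**Remark 4.7.** The condition on the zeros can fail even if $M$ contains a point where $T\ne0$. Let $C=\mathbb R^2\times\mathbb R_{++}$, $\rho=(x_1^2+x_2^2)^{1/2}$, $h=\rho^2/2+x_3\log x_3$ and
$$T(x)=|\rho-1|\,(-x_2,x_1,1).$$
This is a nonnegative multiple of a monotone mapping, so it is quasimonotone. Also $0\in M$ and $T(0)\neq0$.

With $\lambda_k=1$, $e^k=0$ and $\rho_0>1$, there are iterates with $\rho_k>1$ and $\rho_{k-1}^2=\rho_k^2(1+(\rho_k-1)^2)$. Hence $\rho_k-1\sim2/k$. Each step turns $(x_1,x_2)$ in the same direction by the angle $\arctan(\rho_k-1)$. These angles tend to zero and have infinite sum, so the sequence is bounded and does not converge.

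### 4.2. Pseudomonotone case

If $T$ is pseudomonotone, then $SOL=M$. By Lemma 2.2 b), the same holds if $T$ is quasimonotone and has no zeros. In both cases (Z) is automatic.

**Corollary 4.8.** *Let $T:\bar C\to\mathbb R^n$ be continuous, and either pseudomonotone or quasimonotone without zeros. Assume (A2), and let $(d,H)$ be as in Theorem 4.5 or Theorem 4.6.*

a) *Every bounded sequence generated by the algorithm converges to a solution. In particular, if there is no solution, every generated sequence is unbounded.*

b) *If $SOL\ne\emptyset$, every main step has an exact solution. If, in addition, (1.4) or (Iix) holds, then every generated sequence converges to a solution.*

*Proof.* Part a) follows from Theorems 4.5 and 4.6, and existence follows from Proposition 3.1.

Boundedness in b) is obtained as in [13, Propositions 4.2 and 4.3]. For $z\in M$, (4.1) gives $H(z,x^k)\le H(z,x^{k-1})+|\eta_k(z)|$. Under (1.4) the last term is summable. Under (Iix) we get
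$$\Big(1-\frac{t_k\|e^k\|}\alpha\Big)\big(H(z,x^k)+\beta\big)\le H(z,x^{k-1})+\beta .$$
In either case $\{H(z,x^k)\}$ is bounded, in view of (1.3). By (Iiv), so is $\{x^k\}$, and a) applies. ∎

## 5. Conclusions and future work

For distances of types (D1) and (D2), and under (A2), bounded iterates of the inexact proximal algorithm converge to a solution for every continuous pseudomonotone mapping. For continuous quasimonotone mappings, convergence can fail only if the convex hull of the cluster points contains a zero that is not a Minty solution.

Two questions are not settled here. The first is whether the pseudomonotone result extends to upper semicontinuous point-to-set mappings with nonempty compact convex values, which Example 4.1 does not exclude. The second is whether Theorem 4.5 holds for every pair in $\mathcal F_+(\bar C)$. On polyhedra, the type of the distance enters only through Propositions 4.3 and 4.4.

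## References

[1] D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities. *J. Optim. Theory Appl.* **121** (2004) 445–450.

[2] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* **16** (2006) 697–725.

[3] A. Auslender, M. Teboulle and S. Ben-Tiba, Interior proximal and multiplier methods based on second order homogeneous kernels. *Math. Oper. Res.* **24** (1999) 645–668.

[4] A.S. Brito, J.X. da Cruz Neto, J.O. Lopes and P.R. Oliveira, Interior proximal algorithm for quasiconvex programming problems and variational inequalities with linear constraints. *J. Optim. Theory Appl.* **154** (2012) 217–234.

[5] R.S. Burachik and J. Dutta, Inexact proximal point methods for variational inequality problems. *SIAM J. Optim.* **20** (2010) 2653–2678.

[6] R.S. Burachik and A.N. Iusem, A generalized proximal point algorithm for the variational inequality problem in a Hilbert space. *SIAM J. Optim.* **8** (1998) 197–216.

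[7] J. Eckstein, Approximate iterations in Bregman-function-based proximal algorithms. *Math. Program.* **83** (1998) 113–123.

[8] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York (2003).

[9] H. Komiya, Elementary proof for Sion's minimax theorem. *Kodai Math. J.* **11** (1988) 5–7.

[10] N. Langenberg, Pseudomonotone operators and the Bregman proximal point algorithm. *J. Glob. Optim.* **47** (2010) 537–555.

[11] N. Langenberg, An interior proximal method for a class of quasimonotone variational inequalities. *J. Optim. Theory Appl.* **155** (2012) 902–922.

[12] F. Orabona, Last-iterate convergence of optimistic multiplicative weight update. Preprint arXiv:2606.11773 (2026).

[13] E.A. Papa Quiroz, L. Mallma Ramirez and P.R. Oliveira, An inexact algorithm with proximal distances for variational inequalities. *RAIRO Oper. Res.* **52** (2018) 159–176.

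[14] E. Pauwels, On the nature of Bregman functions. Preprint arXiv:2302.02689 (2023).

[15] R.T. Rockafellar, *Convex Analysis*. Princeton University Press (1970).

[16] M.V. Solodov and B.F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* **25** (2000) 214–230.
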